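# Sharp Limits on Transferring Repetition Counts in One-Hot Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Repetition counts for scarce data are often tuned on a small proxy and reused on a larger model with the same tokens-per-parameter ratio (TPP). Li et al. (2026) support this practice with experiments and with a one-hot regression model on Zipf inputs, in which the optimal count eventually grows with scale. We determine how much a finite proxy certifies in that model. Suppose that gradient descent with step size $\eta\le1/2$ on $D$ tokens lowers the proxy's expected risk for $r$ steps. Consider any target that has at least the proxy's TPP and is larger by at least a constant factor depending only on the Zipf exponent. For every signal and noise level, the target's risk falls for at least $\lfloor (D/\eta)\Phi(\eta r/D)\rfloor$ steps, where $\Phi(s)=\frac12\max_{0\le v\le s}(e^{-v}-e^{-2v})$. This count is about $r/2$ when $\eta r\ll D$, and it never exceeds $D/(8\eta)$. Low-noise domains with steep power-law signals show that $\Phi$ is optimal at every $s$. We also find the optimal function for proxies with spare capacity. Finally, we construct domains on which doubling both model and data cuts the optimal count from $\Omega(D^2/\eta)$ to $O(D/\eta)$.

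## 1 Introduction

Pretraining runs for large language models (LLMs) make several passes over their smallest and most valuable corpora. A few passes help, while too many raise the validation loss [1]. Sweeping the number of passes at full scale is expensive, so the choice is usually made on a smaller proxy.

Li et al. [2] propose matching the proxy to the target in tokens per parameter. In their experiments the best repetition count then rises mildly with model size. They conclude that a count which does not overfit the proxy is a conservative choice for the target. Their theory uses one-hot regression with frequency exponent $\alpha$ and source exponent $\beta>\alpha$. For a fixed domain and fixed TPP, they prove that the optimal count is $\Theta(D^{\alpha/\beta})$ as the number of tokens $D$ tends to infinity.

However, a growth rate does not compare a given proxy with a given target. Its constants, and the scale at which it takes effect, depend on the unknown signal and noise. We ask for the strongest statement that is free of these unknowns: *if $r$ repetitions do not overfit the proxy, how many are guaranteed not to overfit the target?*

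We answer this question in the model of [2], with step size $\eta\le 1/2$. Our guarantees allow arbitrary signals and noise levels. They require the target to have at least the proxy's TPP and to be at least $\lambda_0(\alpha)$ times larger, for a constant that we do not compute. We obtain the following results.

- **About half of a small count transfers, and large counts meet a ceiling.** The guaranteed count is $\lfloor(D/\eta)\Phi(\eta r/D)\rfloor$. It is close to $r/2$ when $\eta r\ll D$, and it stops growing at $D/(8\eta)$.

- **Spare capacity in the proxy removes the factor of two.** If the proxy has not yet fitted its rarest coordinate, $\Phi$ improves to $\Psi(s)=(1-e^{-2s})/2$. The rule of [2] then holds to first order in $\eta r/D$, although a ceiling remains.

- **Both functions are optimal at every point.** The matching examples satisfy the power-law source condition of [2] exactly, with a large exponent and low noise. On them, reusing the proxy's count can multiply the target's excess risk by an arbitrarily large factor.

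- **The count can fall to its square root.** On such domains, at any fixed integer TPP, doubling model and data can reduce the optimal count from $\Omega(D^2/\eta)$ to $O(D/\eta)$. Under the scale separation above, the onset of overfitting cannot fall by a larger order. The optimal count also decreases for every fixed $\beta\ge4\alpha$, at a suitable small noise level.

The proxy rule therefore cannot be proved in the model proposed to explain it, and $\Phi$ gives the exact worst-case correction. These are statements about that model and do not dispute the LLM measurements in [2].

## 2 Related Work

**Choosing Repetition Counts on Proxies.** Zhou et al. [3] match the amount of repetition between proxy and target. Like [2], Xu et al. [4] observe a mild shift toward more epochs at fixed TPP, and they train their proxies near the target's TPP. Chai and Xiong [5] show that size trends depend on which quantity is held fixed. Wang and Kanamori [6] find that repetition counts change rank with model size on a fixed corpus. They bound the cost of reuse in terms of the change in the loss curve between scales, and note that a fit at one scale does not control this change. Our guarantees need no information about the target's curve.

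**Theory of Data Reuse.** Yan et al. [7] prove that larger datasets support more epochs in linear regression, including a noiseless one-hot Zipf model. Yang et al. [8] derive stopping laws for ensembles of random-feature models. The closest work is [2], from which we take the model, the risk decomposition, and the comparison of marginal signal gain with marginal noise cost. These works describe scaling for a specified domain, whereas we compare two finite scales uniformly over domains.

**Early Stopping and Hyperparameter Transfer.** Shen et al. [9] estimate the first local minimum of the risk for isotropic Gaussian features and find that it moves later with more samples. We use the same notion of stopping time, since risk curves can have several minima [10]. Nakkiran et al. [11] give positive results and counterexamples for monotonicity of the optimally regularized risk. Ghosh et al. [12] and Wen et al. [13] study how fast tuned hyperparameters converge with scale. To our knowledge, a sharp worst-case transfer function for the stopping time has not been given before.

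## 3 Setup

We use the model of [2] with a general signal. An input equals the basis vector $e_k$, called a knowledge unit, with probability
$$p_k=p_1k^{-\alpha},\qquad p_1=1/\zeta(\alpha),\qquad \alpha>1.$$
Its label is $\theta_k^*$ plus independent Gaussian noise of variance $\sigma^2>0$. The signal energies $q_k=p_k\,\mathbb E[(\theta_k^*)^2]$ may be any summable nonnegative sequence. For a given $\alpha$, we call $(q,\sigma^2)$ a *domain*. A *power-law domain* has $q_k=k^{-\beta}$ with $\beta>\alpha$, which is the setting of the scaling theorems in [2].

A model $(D,N)$ sees the first $N$ coordinates of $D$ independent examples. Starting from zero, it runs full-batch gradient descent on half the mean squared error, so each step is one repetition. **Throughout, all models use the same step size $0<\eta\le1/2$.**

Let $M_k\sim\mathrm{Bin}(D,p_k)$ be the number of occurrences of unit $k$. After $r$ steps, coordinate $k\le N$ equals its mean label times $1-(1-\eta M_k/D)^r$. The expected excess risk $\mathcal R(r)$ therefore satisfies
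$$
2\mathcal R(r)=\underbrace{\sum_{k>N}q_k}_{U}
+\underbrace{\sum_{k\le N}q_k\,\mathbb E\Big(1-\frac{\eta M_k}{D}\Big)^{2r}}_{B(r)}
+\underbrace{\sigma^2\sum_{k\le N}p_k\,\mathbb E\,\frac{\big(1-(1-\eta M_k/D)^r\big)^2}{M_k}}_{W(r)},\tag{1}
$$
where $0/0=0$. The bias $B$ is nonincreasing in $r$, and the fitted noise $W$ is increasing.

A count $r$ is **safe** if $\mathcal R(0)>\mathcal R(1)>\dots>\mathcal R(r)$. Let $\rho(D,N)$ be the largest safe count, which marks the onset of overfitting. As in [2], let $r^*(D,N)$ be the earliest global minimizer of $\mathcal R$. Then $\rho\le r^*$, with equality when the curve is U-shaped.

A target $(D',N')$ is a **$\lambda$-scale-up** of the proxy $(D,N)$ if
$$N'\ge\lambda N\qquad\text{and}\qquad D'/N'\ge D/N.$$
Proxy and target always share the same domain. Primes denote quantities of the target.

We measure a proxy count by $s=\eta r/D$. For large $D$, a unit seen only once has by then fitted a fraction of about $1-e^{-s}$ of its label. The two transfer functions are
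$$
\Phi(s)=\begin{cases}\frac12\,(e^{-s}-e^{-2s}),& s\le\log2,\\[2pt] \frac18,& s\ge\log 2,\end{cases}
\qquad\qquad
\Psi(s)=\tfrac12\,(1-e^{-2s}).
$$

## 4 Analysis of Repetition-Count Transfer

This section gives two transfer guarantees and then shows that neither function can be improved.

### 4.1 Counts That a Proxy Certifies

**Theorem 4.1 (Transfer from any proxy).** *For every $\alpha>1$ there is a constant $\lambda_0(\alpha)$ such that the following holds for all domains and all $D,N\ge1$. If $r$ is safe for $(D,N)$, then*
$$\Big\lfloor \frac D\eta\,\Phi\Big(\frac{\eta r}{D}\Big)\Big\rfloor$$
*is safe for every $\lambda_0(\alpha)$-scale-up of $(D,N)$.*

**Findings:** The certified count is at least $\lfloor\frac r2(1-\frac32s)\rfloor$, so for small $s$ it suffices to roughly halve the proxy's count. Informally, the factor arises as follows. Once the proxy has nearly fitted its rarest unit, its marginal gain decays like $e^{-2p_N\eta r}$ and its marginal noise cost like $e^{-p_N\eta r}$. The target has rarer units on which it keeps fitting noise. Its ratio of gain to cost can therefore decay at twice the proxy's exponential rate.

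**Theorem 4.2 (Transfer from a proxy with spare capacity).** *The constant $\lambda_0(\alpha)$ can be chosen so that Theorem 4.1 holds with $\Psi$ in place of $\Phi$ whenever*
$$p_N\min\{\eta r,D\}\le1 .$$

**Findings:** The certified count is now at least $\lfloor r(1-s)\rfloor$. This recovers the rule of [2] to first order in $s$. At fixed TPP the capacity condition holds for all large $N$, because $p_ND\to0$. Even then, the theorem certifies at most $D/(2\eta)$ repetitions.

### 4.2 Matching Examples

**Theorem 4.3 (Optimality of the transfer functions).** *Fix $\alpha$, $\eta$ and $s>0$.*

*(a) There is a sequence of power-law domains, proxies $(D,N)$ and targets $(\lambda D,\lambda N)$, with $D,N,\lambda\to\infty$, such that $r=\lceil sD/\eta\rceil$ is safe for the proxy while*
$$
\frac{\eta\, r^*(\lambda D,\lambda N)}{D}\longrightarrow\Phi(s),
\qquad
\liminf\frac{\mathcal R'(r)}{\min_j\mathcal R'(j)}\ge\Big(\frac{s}{\Phi(s)}\Big)^{1/\alpha}.
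$$

*(b) The same statement holds with $\Psi$ in place of $\Phi$, for proxies whose TPP equals any prescribed positive integer. These proxies satisfy the capacity condition of Theorem 4.2.*

**Findings:** No continuous function that exceeds $\Phi$ somewhere can replace it in Theorem 4.1, however large $\lambda_0$ is. The same is true of $\Psi$ in Theorem 4.2. The failure concerns the target's global optimum, and its cost in risk is unbounded as $s$ grows. The table lists the sharp fraction of the proxy's count that transfers.

| $s=\eta r/D$ | $\to0$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| Any proxy, $\Phi(s)/s$ | $1/2$ | $0.43$ | $0.125$ | $0.0125$ |
| Spare capacity, $\Psi(s)/s$ | $1$ | $0.91$ | $0.43$ | $0.05$ |

Along these sequences $\beta\to\infty$ and $\sigma^2\to0$. They are therefore consistent with the growth rate in [2], which keeps both fixed. The proofs are in Appendix A.

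## 5 Additional Analyses

Section 5.1 finds the largest possible decrease when only the proxy's count is known. Section 5.2 shows that a decrease does not require a growing source exponent.

### 5.1 How Far the Count Can Fall

**Theorem 5.1 (Square-root law).** *Fix $\alpha>1$.*

*(a) There is $\kappa(\alpha)>0$ such that, for every domain, every proxy and every $\lambda_0(\alpha)$-scale-up,*
$$\eta\,\rho(D',N')\ge\kappa(\alpha)\sqrt{\eta\,\rho(D,N)}-1 .$$

*(b) Fix $\eta$ and integers $\mathrm{TPP}\ge1$ and $\lambda\ge2$. For all large $N$, with $D=\mathrm{TPP}\cdot N$, there is a power-law domain on which*
$$
r^*(D,N)\ge\rho(D,N)\ge\frac{p_5D^2}{16\eta},
\qquad
r^*(\lambda D,\lambda N)\le\Big\lceil\frac{2D}{\eta}\Big\rceil .
$$

**Findings:** The square root in (a) is optimal. The domains in (b) have $\beta$ of order $D$ and exponentially small noise. Informally, the proxy keeps improving because an important unit is occasionally undersampled and then learned slowly. Twice as much data makes this event too rare to offset the noise.

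### 5.2 A Fixed Source Exponent

**Theorem 5.2 (Decrease at a fixed exponent).** *Fix $\alpha>1$, $\beta\ge4\alpha$, $\eta$ and an integer $\mathrm{TPP}\ge1$. There are $\lambda>1$ and $\tau>0$ with the following property. Let $N'=\lceil\lambda N\rceil$ and $D/N=D'/N'=\mathrm{TPP}$. Give both models the domain $q_k=k^{-\beta}$, $\sigma^2=\tau D^{1-\beta/\alpha}$. Then*
$$\lim_{N\to\infty}\frac{r^*(D',N')}{r^*(D,N)}<1 .$$

**Findings:** For these exponents, there is no proxy size beyond which the optimal count is nondecreasing in scale at all noise levels. The growth theorem of [2] thus cannot be strengthened to monotonicity uniformly in the noise.

## 6 Conclusion and Future Directions

We have determined the worst-case transfer of repetition counts in one-hot Zipf regression, for step sizes at most $1/2$ and targets larger by at least $\lambda_0(\alpha)$. A safe proxy count transfers through $\Phi$ in general and through $\Psi$ when the proxy has spare capacity. Power-law domains attain both functions in the limit.

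The proof of Theorem 4.1 gives no numerical value for $\lambda_0(\alpha)$, and its least value is open. When the proxy's risk has several local minima, our guarantees use only the first. The extremal domains have steep signals and low noise, so better functions may hold for restricted classes of domains. Minibatch training and mixtures with fresh data also remain to be treated.

## Appendix A Proofs

### A.1 Preliminary Estimates

Write
$$\nu=1/\alpha,\qquad \epsilon=\eta/D,\qquad z_j=(1-\epsilon)^j,\qquad a_j=D(1-z_j).$$
Then $0\le a_{j+1}-a_j\le\eta$ and $D(1-e^{-\eta j/D})\le a_j\le\min\{\eta j,D\}$. The quantity $a_j$ acts as an effective training time. It saturates in the same way as the empirical effective data size of [1].

For $M\sim\mathrm{Bin}(D,p)$ and $\tilde M\sim1+\mathrm{Bin}(D-1,p)$, put
$$m_p(j)=\mathbb E(1-\epsilon M)^j,\qquad \mu_p(j)=\mathbb E(1-\epsilon\tilde M)^j .$$
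Both are nonincreasing in $p$ and in $j$. Size-biasing gives $m_p(j)-m_p(j+1)=\eta p\,\mu_p(j)$. By (1), the marginal gain and marginal cost of a step are
$$S(i):=B(i)-B(i+1)=\eta\sum_{k\le N}q_kp_k\big[\mu_{p_k}(2i)+\mu_{p_k}(2i+1)\big],\tag{2}$$
$$V(i):=W(i+1)-W(i)=\frac{\eta\sigma^2}{D}\sum_{k\le N}p_k\big[2m_{p_k}(i)-m_{p_k}(2i)-m_{p_k}(2i+1)\big].\tag{3}$$
A count $r$ is safe exactly when $S(i)>V(i)$ for all $i<r$. For a fixed model, $S(i)=O(z_i^2)$ and $V(i)=\Omega(z_i)$ as $i\to\infty$, so $\rho$ and $r^*$ are finite.

**Lemma A.1 (Effective time).** *Let $0<p<1$, $0\le\bar p\le p$, $0\le i\le j$ and $f\in\{m_p,\mu_p\}$. Then*
$$f(i)\,f(1)^{j-i}\le f(j)\le f(i)\,f(1)^{(a_j-a_i)/\eta},\tag{4}$$
$$m_{\bar p}(j)\Big(\frac{1-p}{1-\bar p}\Big)^{a_j}\le m_p(j)\le m_p(i)\,e^{-p(a_j-a_i)},\tag{5}$$
$$z_j\,m_p(j)\le\mu_p(j)\le\frac{m_p(j)}{p+(1-p)/z_j}.\tag{6}$$
*In particular,*
$$e^{-pa_j/(1-p)}\le(1-p)^{a_j}\le m_p(j)\le e^{-pa_j}.\tag{7}$$

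*Proof.* Let $Y=\xi+J$, where $\xi\in\{0,1\}$, $d=D-\xi$ and $J\sim\mathrm{Bin}(d,p)$. Choose $\xi$ so that $f(j)=\mathbb E(1-\epsilon Y)^j$. Let $\mathbb E_j$ denote expectation under the law tilted by $(1-\epsilon Y)^j$. We first show that
$$\mathrm{Var}_j Y\le \mathbb E_jY\,(1-\mathbb E_jY/D).\tag{8}$$
This is a standard consequence of log-concavity relative to the binomial law (cf. [14]), and we include a direct proof.

The case $d=0$ is trivial. Otherwise the tilted law $\pi$ of $J$ satisfies
$$(l+1)\pi(l+1)=(d-l)\varphi(l)\pi(l),\qquad \varphi(l)=\frac p{1-p}\Big(\frac{1-\epsilon(\xi+l+1)}{1-\epsilon(\xi+l)}\Big)^j .$$
Summing over $l$ gives
$$\bar J:=\mathbb E_jJ=\mathbb E_j[(d-J)\varphi(J)],\qquad \mathbb E_j[J(J-1)]=\mathbb E_j[J(d-J)\varphi(J)].$$
Since $\varphi$ is nonincreasing, Chebyshev's association inequality with weights $(d-l)\pi(l)$ yields
$$(d-\bar J)\,\mathbb E_j[J(J-1)]\le\bar J\,\mathbb E_j[J(d-J)].$$
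This rearranges to $\mathrm{Var}_jJ\le(\bar J/d)(d-\bar J)$. As $\bar J/d\le(\bar J+\xi)/D$, we obtain (8).

Set $y_j=\epsilon\,\mathbb E_jY=1-f(j+1)/f(j)$. Tilting once more gives
$$y_{j+1}=y_j-\frac{\epsilon^2\,\mathrm{Var}_jY}{1-y_j}.$$
Thus $y_j\le y_0$, which proves the left side of (4). By (8) and $\eta\le1/2$,
$$\epsilon^2\,\mathrm{Var}_jY\le\epsilon y_j(1-y_j/\eta)\le\epsilon y_j(1-y_j)^2 .$$
Consequently $y_{j+1}\ge(1-\epsilon)y_j$, and
$$1-y_{j+1}\le(1-y_j)(1+\epsilon y_j)\le(1-y_j)^{1-\epsilon}.$$
By induction, $y_j\ge z_jy_0$ and $1-y_j\le f(1)^{z_j}$. The right side of (4) follows because $\sum_{l=i}^{j-1}z_l=(a_j-a_i)/\eta$. The right side of (5) then follows from $m_p(1)=1-\eta p\le e^{-\eta p}$.

For $f=m_p$ we have $y_j=\eta p\,\mu_p(j)/m_p(j)$, so $y_j\ge z_jy_0$ is the left side of (6). It also says that $\mathbb E_jM\ge z_jDp$. Hence
$$\partial_p\log m_p(j)=\frac{\mathbb E_jM-Dp}{p(1-p)}\ge-\frac{a_j}{1-p},$$
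and integration gives the left side of (5).

Finally, for $J\sim\mathrm{Bin}(D-1,p)$,
$$m_p(j)=p\,\mu_p(j)+(1-p)\,\mathbb E(1-\epsilon J)^j,\qquad \mu_p(j)\le z_j\,\mathbb E(1-\epsilon J)^j.$$
These give the right side of (6). Taking $\bar p=0$ and $i=0$ in (5) gives (7). ∎

By (3), the left side of (4), and (7),
$$V(j)\le\frac{2\eta\sigma^2}{D}\,T(j),\qquad T(j):=\sum_{k\le N}p_ke^{-p_ka_j}\big(1-(1-\eta p_k)^{j+1}\big).\tag{9}$$

**Lemma A.2 (Zipf sums).** *Let $\omega(v)=\min\{v,v^{\nu-1}\}$.*

*(i) If $u=\eta(2j+1)\le D$, then $T(j)\le C_\alpha\,\omega(u)$, where $C_\alpha$ depends only on $\alpha$.*

*(ii) For each $X>0$ there is $\kappa_X>0$, depending only on $\alpha$ and $X$, such that $0<p_Nv\le X$ implies*
$$\sum_{k\le N}p_k(1-p_k)^{2v}(1-e^{-p_kv})\ge\kappa_X\,\omega(v).$$

*Proof.* (i) Here $a_j\ge\eta j/2\ge u/4-1/8$ and $1-(1-\eta p)^{j+1}\le pu$. So
$$T(j)\le2u\sum_kp_k^2e^{-p_ku/4}\le 2u.$$
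For $u>1$, bound each summand by a constant times $\min\{p_k^2,u^{-2}\}$ and split the sum at $k=u^\nu$. This gives $T(j)=O(u^{\nu-1})$.

(ii) Put $K=(p_1v/X)^\nu$, so that $K\le N$. If $K<2$, then $v$ is bounded and the term $k=1$ is at least a constant times $v$. Otherwise $[K/2,K]$ contains at least $K/4$ integers. Each satisfies $X\le p_kv\le2^\alpha X$. Since $1-p_k\ge e^{-p_k/(1-p_1)}$, each contributes at least a constant times $1/v$. ∎

**Lemma A.3 (Scaling limit).** *Fix $\alpha$ and $\eta$. Let $D\to\infty$, $D'/D\to\lambda\in[1,\infty]$, $p_{N'}D\to0$ and $\eta j/D\to t\in(0,\infty)$. Define*
$$\bar a(t)=\lambda(1-e^{-t/\lambda}),\qquad G(t)=\bar a(t)^{\nu-1}-\bar a(2t)^{\nu-1},\qquad K_\gamma=\nu p_1^\nu\,\Gamma(\gamma-\nu),$$
*with $\bar a(t)=t$ if $\lambda=\infty$. For each fixed $\gamma>\nu$,*
$$D^{\gamma-\nu}\sum_{k\le N'}p_k^\gamma\, m'_{p_k}(j)\longrightarrow K_\gamma\,\bar a(t)^{\nu-\gamma}.\tag{10}$$
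*If $\lambda<\infty$, this also holds with $(1-p_k)^{D'}$ in place of $m'_{p_k}(j)$ and $\lambda$ in place of $\bar a(t)$. Moreover,*
$$V'(j)\sim\frac{2K_1\eta\sigma^2D^{\nu-1}}{D'}\,G(t),\qquad W'(j)\sim\frac{2K_1\sigma^2D^{\nu}}{D'}\int_0^tG(v)\,dv.\tag{11}$$

*Proof.* We have $a'_j/D\to\bar a(t)$ and $N'/D^\nu\to\infty$. Write the left side of (10) as an integral over $v>0$, with $k=\lceil vD^\nu\rceil$. By (7), the integrand tends to $y^\gamma e^{-y\bar a(t)}$, where $y=p_1v^{-\alpha}$, and it is $O(\min\{1,v^{-\alpha\gamma}\})$. Dominated convergence gives (10), and the same argument gives its variant.

The formula for $V'$ follows from (3) and (10) with $\gamma=1$. For $1\le l<j$, the ratio $a'_l/(\eta l)$ is bounded below. Therefore
$$\sum_kp_km'_{p_k}(l)\le\sum_k\min\{p_k,1/a'_l\}=O\big((\eta l)^{\nu-1}\big).$$
Since $v^{\nu-1}$ is integrable at zero, dominated convergence applies to $W'(j)=\sum_{l<j}V'(l)$. The term $l=0$ is $O(\sigma^2/D')$ and is negligible. ∎

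### A.2 Proof of Theorem 4.1

Let $r$ be safe for the proxy, put $s=\eta r/D$, and fix $0\le j<\lfloor D\Phi(s)/\eta\rfloor$. We will find $i<r$ and $A>0$ such that
$$S'(j)\ge A\,S(i),\qquad V'(j)\le A\,V(i).\tag{12}$$
Since $S(i)>V(i)$, this gives $S'(j)>V'(j)$ and proves the theorem.

**Matching the steps.** Put $u=\eta(2j+1)$. Then
$$u\le2D\Phi(s)-\eta\le D/4-\eta.$$
Let $c_l=a_{2l}-a_l=Dz_l(1-z_l)$. On $[z_{l+1},z_l]$, the function $Dz(1-z)$ differs from $c_l$ by at most $\eta$. Also $2\Phi(s)=z(1-z)$ for some $z\in[e^{-s},1]\subseteq[z_r,1]$. Hence $c_l\ge u$ for some $l<r$.

Let $i$ be the least index with $c_i\ge u$. Then $1\le i<r$. Moreover $z_i\ge1/2$. Otherwise some $l<i$ would have $1/2\in[z_{l+1},z_l]$, and so $c_l\ge D/4-\eta\ge u$. Writing $c=c_i$ and $a=a_i=c/z_i$, we have
$$u\le c\le u+\eta\le2u,\qquad c\le a\le2c .$$
Set $A=1/\mu_{p_N}(i)$.

**Comparing the gains.** The quantity $\mu_p(1)=1-\eta p-\eta(1-p)/D$ increases with $D$. For $p\ge p_N$, the two sides of (4) therefore give
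$$
\mu'_p(2j+1)\ge\mu'_p(1)^{u/\eta}\ge\mu_p(1)^{c/\eta}\ge\frac{\mu_p(2i)}{\mu_p(i)}\ge A\,\mu_p(2i).
$$
Both $\mu_p$ and $\mu_p'$ are nonincreasing, and the units $k>N$ only add to $S'$. By (2), $S'(j)\ge A\,S(i)$.

**Comparing the costs.** By (5), the bracket in (3) is at least $2m_{p_k}(i)(1-e^{-p_kc})$. Apply the left side of (5) with $\bar p=p_N$, and then the right side of (6) at $p_N$. This gives
$$
A\,V(i)\ge\frac{2\eta\sigma^2N}{cD}\,Q,\qquad
Q:=\frac cN\Big(p_N+\frac{1-p_N}{z_i}\Big)\sum_{k\le N}p_k\Big(\frac{1-p_k}{1-p_N}\Big)^{a}(1-e^{-p_kc}).
$$
By (9),
$$V'(j)\le\frac{2\eta\sigma^2N'}{cD'}\,Q',\qquad Q':=\frac{c\,T'(j)}{N'}.$$
Since $N'/D'\le N/D$, it suffices to prove $Q'\le Q$ when $N'/N$ is large. Neither quantity involves the signal or the noise level.

Suppose that no threshold depending only on $\alpha$ ensures this. Then there is a sequence of tuples $(\eta,D,N,D',N',j)$ as above with $N'/N\to\infty$ and $Q'>Q$. Put $x=p_Nc$. After passing to a subsequence, each of $x$ and $N$ is either bounded or tends to infinity.

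*Case 1: $x\le X$ along the sequence.* Lemma A.2 gives
$$Q\ge\frac{\kappa_X\,c\,\omega(c)}{N},\qquad Q'\le \frac{C_\alpha\, c\,\omega(u)}{N'}\le\frac{2C_\alpha\, c\,\omega(c)}{N'}.$$
So $Q'/Q\to0$, a contradiction.

*Case 2: $x\to\infty$.* We show that $\limsup Q'<\nu\le\liminf Q$.

For the first inequality, note that $c\to\infty$ and $\eta j/D'\le N/(8N')\to0$. Hence $a':=a'_j\sim\eta(j+1)\sim c/2$. Let $g(y)=ye^{-y}(1-e^{-y})$. We have $-\log(1-\eta p)\le\eta p(1+p)$, and $1-e^{-wy}\le w(1-e^{-y})$ for $w\ge1$. Applying these in (9) gives
$$
Q'\le\frac{c\,\eta(j+1)}{a'^2}\cdot\frac1{N'}\sum_{k\le N'}(1+p_k)\,g(p_ka').
$$
The prefactor tends to $2$, and $p_kg(p_ka')\le1/a'\to0$. Since $g$ has finite total variation, the average of $g(p_ka')$ over $k\le N'$ equals $F(p_{N'}a')+O(1/N')$, where
$$
F(y)=\int_0^1g(yv^{-\alpha})\,dv=\nu\int_y^\infty\Big(\frac yw\Big)^\nu(e^{-w}-e^{-2w})\,dw .
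$$
The function $F$ is continuous, tends to zero at $0$ and at $\infty$, and is everywhere less than $\nu/2$. Thus $\limsup Q'\le2\max F<\nu$.

For the second inequality, the term $k=N$ gives $Q\ge x(1-e^{-x})/N$. This tends to infinity if $N$ is bounded. Otherwise $p_N\to0$. Put $y=p_Na\ge x$. Using $p_k\ge p_N$, $c/z_i=a$, and the fact that $1-p_k$ increases with $k$, we obtain
$$
Q\ge(1-p_N)(1-e^{-x})\;y\int_0^1\Big(\frac{1-p_Nv^{-\alpha}}{1-p_N}\Big)_+^{a}\,dv .
$$
Substitute $v=1-w/y$, which absorbs the factor $y$. For each fixed $w>0$ the integrand tends to $e^{-\alpha w}$. Fatou's lemma gives $\liminf Q\ge1/\alpha=\nu$.

Both cases contradict $Q'>Q$, so (12) holds. ∎

### A.3 Proof of Theorem 4.2

Assume $N'\ge2N$, so that $D'\ge2D$. Fix $0\le j<\lfloor D\Psi(s)/\eta\rfloor$ and put $u=\eta(2j+1)$. Then
$$u\le D(1-e^{-2s})-\eta\le a_{2r}-\eta\le a_{2r-1}.$$
Let $i$ be the least index with $b:=a_{2i+1}\ge u$. Then $i<r$, $u\le b\le3u$ and $a_{2i}\ge2\eta j$. The capacity condition gives $p_Nb\le2$.

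For $\xi\in\{0,1\}$ and $p\le p_1$, inequalities (4) and (6) give
$$\mu_p(2i+\xi)\le\frac{z_i^2}{1-p_1}(1-\eta p)^{2j+\xi},$$
$$\mu'_p(2j+\xi)\ge\Big(1-\frac u{D'}\Big)(1-\eta p)^{2j+\xi}\ge\frac12(1-\eta p)^{2j+\xi}.$$
Hence $S'(j)\ge(1-p_1)S(i)/(2z_i^2)$.

Next, $b-a_i=z_ia_{i+1}\ge z_ib/2$. By (5), (7) and the concavity of $1-e^{-y}$,
$$m_p(i)-m_p(2i+1)\ge(1-p)^{b}\,\big(1-e^{-pz_ib/2}\big)\ge\frac{z_i}2(1-p)^b(1-e^{-pb}).$$
The left side is at most the bracket in (3). Lemma A.2(ii) with $X=2$, together with $\omega(b)\ge\omega(u)/3$, yields $V(i)\ge\eta\sigma^2z_i\kappa_2\,\omega(u)/(6D)$. Since $S(i)>V(i)$ and $z_i\le1$,
$$S'(j)>\frac{(1-p_1)\kappa_2}{12}\cdot\frac{\eta\sigma^2\omega(u)}{D}.$$
On the other hand, (9) and Lemma A.2(i) give $V'(j)\le2C_\alpha\eta\sigma^2\omega(u)/D'$. So $S'(j)>V'(j)$ once $D'/D\ge24C_\alpha/((1-p_1)\kappa_2)$. Because $D'/D\ge N'/N$, enlarging $\lambda_0(\alpha)$ ensures this. ∎

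### A.4 Proof of Theorem 4.3

**A family of domains.** Given a proxy, an index $n\le N$ and a number $\vartheta>0$, set
$$h=Dp_n,\qquad\beta=\alpha\vartheta h,\qquad q_k=k^{-\beta},\qquad\sigma^2=n^{-\beta}e^{-\vartheta h}.\tag{13}$$
We use this only when $\vartheta h>1$, so it is a power-law domain. With $v_k=p_k/p_n$ we have $q_k=\sigma^2(ev_k)^{\vartheta h}$.

Keep only the term $k=n$ in (2), and bound it below by (6) and (7). By (3) and (7), $V(i)\le2\eta\sigma^2e^{-p_Na_i}/D$. Together these give
$$
\frac{S(i)}{V(i)}\ge\frac h2\,z_i^2\,\exp\Big(\vartheta h-\frac{h(1-z_i^2)}{1-p_n}+p_ND(1-z_i)\Big).\tag{14}
$$

For $\chi>1$ and $v>0$ we have $eve^{-\chi v}\le\min\{1/\chi,\,ev\}$. So whenever $a\ge\chi\vartheta D$,
$$
\sum_{k\ge1}q_ke^{-p_ka}\le\sigma^2\sum_{k\ge1}\big(ev_ke^{-\chi v_k}\big)^{\vartheta h}\le\frac{e\,\sigma^2}{p_n}\,\chi^{1-\vartheta h}.\tag{15}
$$

**Choice of parameters.** Let $n\to\infty$.

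- For (a), take $N=n$, $D=\lceil n^{2\alpha}\rceil$ and $t_0=\Phi(s)$.
- For (b), take $N=\lceil n^{2\alpha}\rceil$, $D=\mathrm{TPP}\cdot N$ and $t_0=\Psi(s)$. Here $p_ND\to0$, so the capacity condition holds for large $n$.

In both cases take $\vartheta=2t_0+D^{-1/4}$ and $\lambda=D$. Then $h=\Theta(\sqrt D)$, $p_n=\Theta(1/\sqrt D)$ and $p_{N'}D\to0$.

**The proxy.** For $i<r$ we have $z_i\ge e^{-s}-O(1/D)$. In (a) this gives $z_i(1-z_i)\le2t_0+O(1/D)$, and we also have $p_ND=h$. In (b) it gives $1-z_i^2\le2t_0+O(1/D)$. In either case the exponent in (14) is at least $h\big(D^{-1/4}-O(D^{-1/2})\big)$, uniformly in $i<r$. This tends to infinity, so $r$ is safe for all large $n$.

**The target.** Write $r_t=\lceil tD/\eta\rceil$. Apply (11) with $D'/D\to\infty$. There is a constant $K>0$, depending only on $\alpha$, such that for every fixed $t>0$,
$$W'(r_t)\sim K\sigma^2D^{\nu-2}\,t^\nu .$$

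Now fix $t>t_0$. Then $a'_{2r_t}\sim2tD$, so (15) applies to $a=a'_{2r_t}$ with a fixed $\chi>1$. Also $p_ka'_{2r_t}\to0$ uniformly over $k>N'$. By (7),
$$U'+B'(r_t)\le(1+o(1))\sum_{k\ge1}q_ke^{-p_ka'_{2r_t}}\le\sigma^2e^{-\Omega(\sqrt D)}.$$
Therefore $2\mathcal R'(r_t)\sim W'(r_t)$.

Let $t_0<t<t_1$. For large $n$, every $j\ge r_{t_1}$ satisfies
$$2\mathcal R'(j)\ge W'(r_{t_1})>2\mathcal R'(r_t).$$
Hence $\limsup\eta\,r^*(D',N')/D\le t_0$. Theorem 4.1 in case (a), or Theorem 4.2 in case (b), gives the matching lower bound. Finally,
$$\frac{\mathcal R'(r)}{\min_j\mathcal R'(j)}\ge\frac{W'(r_s)}{2\mathcal R'(r_t)}\longrightarrow\Big(\frac st\Big)^\nu .$$
Letting $t\downarrow t_0$ completes the proof. ∎

### A.5 Proof of Theorem 5.1

**(a)** Put $t=\eta\rho(D,N)$ and $s=t/D$. The claim is trivial for $t\le1$ if $\kappa\le1$. Since $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=1/8$, we have $\Phi(s)\ge\min\{s,1\}/8$. Theorem 4.1 then gives
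$$\eta\rho(D',N')\ge\min\{t,D\}/8-1.$$
For any fixed $L\ge2$ this settles the range $1\le t\le LD^2$, where $\min\{t,D\}\ge\sqrt{t/L}$.

Suppose $t>LD^2$, so that $s>LD$. Let $i=\rho(D,N)-1$. Then $\eta i\ge t/2$, and so $z_i\le e^{-s/2}\le1/2$. Put $\Sigma=\sum_{k\le N}q_kp_k$. Since $\tilde M\ge1$, we have $S(i)\le2\eta z_i^2\Sigma$. Keeping only $k=1$ and the event $M_1=1$ in (3) gives
$$V(i)\ge\eta\sigma^2p_1^2(1-p_1)^Dz_i.$$
From $S(i)>V(i)$ we obtain
$$\Sigma>\tfrac12\sigma^2p_1^2(1-p_1)^De^{s/2}\ge2\sigma^2e^{s/4},$$
where the last step holds once $L$ is large enough in terms of $\alpha$.

For the target, $S'(j)\ge\eta\Sigma(1-\eta)^{2j}\ge\eta\Sigma e^{-4\eta j}$ and $V'(j)\le2\eta\sigma^2$. Thus $S'(j)>V'(j)$ whenever $\eta j\le s/16$. It follows that $\eta\rho(D',N')\ge s/16\ge\sqrt t/16$.

**(b)** Use (13) with $n=5$ and $\vartheta=3/2$, so that $h=p_5D$. We have $p_5\le1/5$ and $z_i\ge e^{-2\eta i/D}$. Hence (14) gives
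$$\frac{S(i)}{V(i)}\ge\frac h2\exp\Big(\frac h4-\frac{4\eta i}D\Big).$$
For large $D$ this exceeds $1$ for all $i\le p_5D^2/(16\eta)$, which proves the bound on $\rho(D,N)$.

Let $j=\lceil2D/\eta\rceil$. Then
$$a'_{2j}\ge\lambda D(1-e^{-4/\lambda})\ge2(1-e^{-2})D\ge1.1\,\vartheta D .$$
By (7) and (15), $B'(j)\le\sigma^2e^{-\Omega(D)}$. By (11), $V'(j)=\Theta(\sigma^2D^{\nu-2})$. So $V'(j)>B'(j)$ for large $D$. Every $l>j$ then satisfies
$$2\mathcal R'(l)\ge U'+W'(j)+V'(j)>2\mathcal R'(j),$$
and therefore $r^*(\lambda D,\lambda N)\le j$. ∎

### A.6 Proof of Theorem 5.2

Let $\gamma=\beta/\alpha\ge4$, so that $q_k=(p_k/p_1)^\gamma$. Fix $\lambda\ge1$ and $\tau>0$. The case $\lambda=1$ is the proxy. With $r_t=\lceil tD/\eta\rceil$, Lemma A.3 gives
$$
D^{\gamma-\nu}\big(B'(r_t)+W'(r_t)\big)\longrightarrow
\mathcal L_\lambda(t):=p_1^{-\gamma}K_\gamma\,\bar a(2t)^{\nu-\gamma}+\frac{2K_1\tau}{\lambda}\int_0^tG(v)\,dv .
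$$

**The limiting minimizer.** With $z=e^{-t/\lambda}$ we have $\bar a(2t)=\lambda(1-z^2)$ and $\bar a(t)=\bar a(2t)/(1+z)$. Differentiation shows that $d\mathcal L_\lambda/dt$ has the sign of
$$H(t/\lambda)+(\gamma-1)\log\lambda+\log\tau-C,$$
where $C$ depends only on $\alpha$ and $\beta$, and
$$H(v)=\gamma\log(1-e^{-2v})+2v+\log\phi(e^{-v}),\qquad\phi(z)=(1+z)^{1-\nu}-1 .$$

By concavity, $z\phi'(z)\le\phi(z)\le(1-\nu)z$. Hence $1/2\le z\phi'(z)/\phi(z)\le1$ on $(0,1]$, and
$$1\le\frac{dH}{dv}\le\frac{2\gamma}{e^{2v}-1}+\frac32 .$$
Thus $H$ increases from $-\infty$ to $\infty$. It follows that $\mathcal L_\lambda$ strictly decreases and then strictly increases. Its minimizer is
$$t_\lambda=\lambda\,H^{-1}\big(C-\log\tau-(\gamma-1)\log\lambda\big).$$

**Convergence of the optimal count.** The functions $B'$ and $W'$ are monotone and their scaled limits are continuous. So the convergence to $\mathcal L_\lambda$ is uniform on compact subsets of $(0,\infty)$.

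Counts $l\le r_t$ satisfy $B'(l)\ge B'(r_t)$, and the scaled limit of this bound diverges as $t\downarrow0$. Counts $l\ge r_t$ satisfy
$$B'(l)+W'(l)\ge\sum_{k\le N'}q_k(1-p_k)^{D'}+W'(r_t).$$
By Lemma A.3, the scaled limit of this bound tends to $\mathcal L_\lambda(\infty)>\mathcal L_\lambda(t_\lambda)$ as $t\to\infty$. The scaled minimizers therefore stay in a compact subset of $(0,\infty)$, and $\eta\,r^*(D',N')/D\to t_\lambda$.

**The decrease.** Choose $\tau$ so that $t_1=1$. Since $\gamma\ge4$,
$$\frac{dH}{dv}(1)<\frac\gamma3+\frac32<\gamma-1.$$
Consequently
$$\frac{dt_\lambda}{d\lambda}\Big|_{\lambda=1}=1-\frac{\gamma-1}{(dH/dv)(1)}<0 .$$
So $t_\lambda<t_1$ for some $\lambda>1$. For this $\lambda$, the ratio of optimal counts tends to $t_\lambda<1$. ∎
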